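\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[paper=letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\diam}{\textnormal{diam}}

\title{On the Fastest Escape from the Tragedy of the Commons\\ on Regular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\bf\boldmath
In the public goods model of Korman and Vacus, hypocrisy turns a population of mostly defectors into cooperators on every connected $\Delta$-regular network, provided that one non-defecting neighbor deters defection and that $\Delta$ of them enforce cooperation. We keep the second condition, exclude ties with defection, and let deterrence require $r$ neighbors. For fixed $\Delta$, we determine what the best $\Delta$-regular network can then achieve. Escape from an arbitrarily small density $\epsilon$ of random non-defectors is possible exactly when $r\le\Delta/2$. For $r<\Delta/2$, the least time at which half of the players cooperate in expectation is asymptotic to $r\ln(1/\epsilon)/\ln(\Delta/r-1)$ as $\epsilon\to0$. In the same range, and for fixed $\epsilon$, the optimal coefficient of $\ln n$ in the time for all $n$ players to cooperate, with exponentially small failure probability, is $1/\ln(\Delta-r)$. Both limits can be approached simultaneously by networks that do not depend on $\epsilon$. For $r=\Delta/2$, the first time is instead of order $\epsilon^{-r}$. The networks are built from graph coverings, which allow the branching rate $\Delta/r-1$ to be approached even when it is not an integer.
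}
\end{abstract}

\section*{Introduction}

Mild social pressure may keep a cooperative population in line and yet fail to convert a population of defectors. Korman and Vacus~\cite{KV} showed that hypocritical players, who contribute little but still put pressure on others, can close this gap. In their model a small random fraction $\epsilon$ of the players start as non-defectors. On any connected regular network $G$ with $n$ players, everyone then cooperates within $3\diam(G)+1$ rounds, except with probability exponentially small in $n$.

This theorem needs hypocrisy to be so cheap that a single disapproving neighbor makes it preferable to defection. If hypocrites are treated more harshly, a player abandons defection only when some number $r\ge2$ of neighbors disapprove. Non-defection then spreads as a \emph{complex contagion}~\cite{CM}, in the reversible form known as two-way bootstrap percolation~\cite{Zeh}, and its fate depends on the network.

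On random regular networks, sparse random seeds fail to spread when $2\le r\le\Delta-2$~\cite{BP}. On large tori they spread whenever $r\le\Delta/2$~\cite{Sch,Zeh}, but the range of a player's influence grows only polynomially with time. Morris~\cite{Mor} proved that no infinite network of bounded degree supports contagion from a finite set when the required fraction of neighbors exceeds one half. Running times have also been obtained for irreversible contagion from chosen seeds in several random networks. They include $n^{2/3+o(1)}$ for $r=2$ on a ring lattice with random links~\cite{EMRS}, polylogarithmic time on Kleinberg small worlds with suitable exponents~\cite{EGGS1}, and $O(\log n)$ on preferential attachment networks, whose degrees are unbounded~\cite{EGGS2}.

These running times concern particular families. To find the limits of the mechanism itself, one has to optimize over the network:
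\begin{center}
{\em When one disapproving neighbor is not enough,\\
how quickly can any network of a given degree\\
turn a few random non-defectors into full cooperation?}
\end{center}

Two standard arguments give speed limits. Counting boundary edges, in the spirit of~\cite{Mor}, bounds the growth rate of non-defection by $\Delta/r-1$. Counting the defectors needed to protect one player, as is done for tori in~\cite{BHSU}, gives a second rate, $\Delta-r$. Our contribution is a construction showing that both limits are sharp for every $r<\Delta/2$.

Some cases are easy. For $r=1$ both rates equal the branching number of a tree. If $r$ divides $\Delta$, the first rate is obtained from a $(\Delta/r)$-regular graph of large girth by replacing each vertex with $r$ twins, which creates the ``wide bridges'' of Centola and Macy~\cite{CM}. We know of no earlier construction that approaches the first limit from random seeds when $r$ does not divide $\Delta$, or the second limit when $r\ge2$ and $\epsilon$ is arbitrarily small.

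\section*{Results}

We state the optimal times for the main model of~\cite{KV}, describe the networks that approach them, and then transfer the results to the model with costly punishments. The degree $\Delta\ge2$ and the cost parameters are fixed throughout.

\subsection*{The main model}

The players occupy the vertices of a connected $\Delta$-regular network. A player with $x$ non-defecting neighbors pays
\[
\rho_d\,x \ \text{ as a defector},\qquad
E_h+\rho_h\,x \ \text{ as a hypocrite},\qquad
1 \ \text{ as a cooperator},
\]
where $0<E_h<1$ and $0<\rho_h<\rho_d$. In every round, all players simultaneously adopt a cheapest behavior against the previous round. Initially each player is a non-defector with probability $\epsilon$ (see Methods). Put
\[
\theta=\min\Big\{\frac{E_h}{\rho_d-\rho_h},\ \frac1{\rho_d}\Big\},
\qquad r=\lceil\theta\rceil .
\]
We assume that
\begin{equation}\label{eq:assume}
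E_h+\rho_h\Delta>1\qquad\text{and}\qquad \theta\text{ is not an integer}.
\end{equation}
The inequality is one of the two conditions of~\cite{KV}: under full pressure, cooperation is cheaper than hypocrisy. The assumption on $\theta$ excludes ties between defection and the best alternative, so a player avoids defection exactly when $x\ge r$. We drop the other condition of~\cite{KV}, namely $E_h+\rho_h<\rho_d$, which forces $r=1$.

Let $T(\epsilon)$ be the least $t\ge1$ such that, on some connected $\Delta$-regular network, the expected fraction of cooperators in round $t$ is at least $1/2$. A network \emph{reaches full cooperation within $t$ rounds} if all players cooperate in every round from $t$ on.

\begin{theorem}\label{thm:main}
Assume Eq.~\eqref{eq:assume}.
\begin{itemize}
\item[(a)] As $\epsilon\to0$,
\[
T(\epsilon)=
\begin{cases}
(1+o(1))\,\dfrac{r\ln(1/\epsilon)}{\ln(\Delta/r-1)} & \text{if } r<\Delta/2,\\[3mm]
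\Theta(\epsilon^{-r}) & \text{if } r=\Delta/2.
\end{cases}
\]
If $r>\Delta/2$, then $T(\epsilon)=\infty$ for all small $\epsilon$.

\item[(b)] Let $r<\Delta/2$ and fix $\epsilon$. Call $\gamma$ achievable if, for some $c>1$, there are arbitrarily large connected $\Delta$-regular networks that reach full cooperation within $\gamma\ln n$ rounds with probability at least $1-c^{-n}$. The infimum of the achievable $\gamma$ is $1/\ln(\Delta-r)$.

\item[(c)] The following holds if and only if $r\le\Delta/2$. There is an infinite family of connected $\Delta$-regular networks such that, for every fixed $\epsilon$ and some $c=c(\epsilon)>1$, each sufficiently large member $G$ reaches full cooperation within $3\diam(G)+1$ rounds with probability at least $1-c^{-n}$.
\end{itemize}
\end{theorem}

Part (c) says how far the hypothesis of~\cite{KV} can be relaxed if the network may be chosen: from $\theta<1$ to $\theta<\lfloor\Delta/2\rfloor$. Parts (a) and (b) give the cost in time. Table~\ref{tab} evaluates them for the degree and costs of one of the simulations in~\cite{KV}.

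\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
$\rho_h$ & $r$ & $T(\epsilon)$, to leading order & optimal $\gamma$\\ \hline
$0.11$ & $1$ & $0.46\,\ln(1/\epsilon)$ & $0.46$\\
$0.16$ & $2$ & $1.44\,\ln(1/\epsilon)$ & $0.48$\\
$0.18$ & $3$ & $3.54\,\ln(1/\epsilon)$ & $0.51$\\
$0.19$ & $4$ & $9.87\,\ln(1/\epsilon)$ & $0.56$\\
$0.21$ & $5$ & $\Theta(\epsilon^{-5})$ & not determined
\end{tabular}
\caption{{\bf The cost of punishing hypocrites more harshly.} Here $\Delta=10$, $E_h=0.1$ and $\rho_d=0.22$, and coefficients are rounded. Only the first row meets the conditions of~\cite{KV}. Removing the hypocritical behavior altogether gives the threshold of the last row.}\label{tab}
\end{table}

\subsection*{Networks that approach both limits}

For $r<\Delta/2$, all the upper bounds in Theorem~\ref{thm:main} come from one construction.

\begin{theorem}\label{thm:networks}
Assume Eq.~\eqref{eq:assume} and $r<\Delta/2$. Let $1<\mu<\Delta/r-1$ and $1<\kappa<\Delta-r$. There are constants $a,C>0$ and arbitrarily large connected $\Delta$-regular networks with the following property. For every $\epsilon\in(0,1)$, every player $u$ and every real $k$ with $1\le k\le a\epsilon^r n$, with probability at least $1-e^{-k}$, player $u$ cooperates in every round
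\[
t\ \ge\ r\log_\mu(1/\epsilon)+\log_\kappa k+C .
\]
\end{theorem}

The proofs are in the SI, Sections~\ref{sec:main} and~\ref{sec:networks}. The idea is as follows. A newly converted player spends $r$ links on being converted and has $\Delta-r$ left for converting others. It is therefore easy to build an \emph{amplifier} in which a wave from one prescribed source grows at a rate close to $(\Delta-r)/r$. Random seeds, however, can appear anywhere, so the same players must amplify waves from many different sources. We arrange this by taking as players all \emph{orderings} of suitable sets of amplifier vertices. Reading off any one position of the ordering projects the new network onto the amplifier. Each position thus supplies its own source, and no player belongs to more than a bounded number of these sources.

The rate $\Delta-r$ requires a network that looks locally like a tree, whereas starting a wave from only $r\ge2$ players requires short cycles. We pass to a covering of large girth and put short cycles back at a sparse set of places. A player can then remain a defector for $t$ further rounds only if order $\kappa^t$ regions have all been missed by the first waves.

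\subsection*{The model with costly punishments}

In the two-order model of~\cite{KV}, a player decides separately whether to contribute and whether to punish. With $x$ punishing neighbors, contributing costs $\alpha_1$ and not contributing costs $\beta_1x$. Punishing costs $\alpha_2$ and not punishing costs $\beta_2x$. All four parameters are positive, and a cooperator is a player who does both.

\begin{theorem}\label{thm:two}
Suppose that $\alpha_1<\Delta\beta_1$ and that $\alpha_2/\beta_2$ is not an integer. With these assumptions in place of Eq.~\eqref{eq:assume}, and with $r=\lceil\alpha_2/\beta_2\rceil$, Theorems~\ref{thm:main} and~\ref{thm:networks} hold for the two-order model.
\end{theorem}

In particular, for a well chosen network and apart from ties, the condition $\alpha_2<\beta_2$ of~\cite{KV} relaxes exactly to $\alpha_2<\lfloor\Delta/2\rfloor\beta_2$.

\section*{Discussion}

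Hypocrisy helps by lowering the number of neighbors needed to deter defection. Our results measure what this is worth when the network is as favorable as possible. For $r<\Delta/2$, the optimal coefficient of $\ln n$ depends only weakly on $r$, but the time needed to recover from a small $\epsilon$ depends on it strongly. That time becomes polynomial in $1/\epsilon$ at $r=\Delta/2$, and beyond this point no $\Delta$-regular network recovers.

Our networks are engineered and their constants are very large. They show that the two lower bounds cannot be improved to leading order, and are not meant as models of real societies. We leave open the analogue of Theorem~\ref{thm:main}(b) for $r=\Delta/2$, the case of integer $\theta$, and whether the error in Theorem~\ref{thm:main}(a) is a bounded number of rounds when $r<\Delta/2$ does not divide $\Delta$.

\section*{Methods}

Networks are finite, simple and undirected, and $n$ is the number of players. As in~\cite{KV}, the initial behaviors are independent. A player defects with probability $1-\epsilon$, where $0<\epsilon<1$, and otherwise picks one of the remaining behaviors uniformly at random. Ties between hypocrisy and cooperation may be broken arbitrarily. Table~\ref{tab} is computed from Theorem~\ref{thm:main}; no simulations are used.

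\clearpage
\appendix
\centerline{\Huge Supplementary Information}

\section{Preliminaries}

\subsection{Definitions}

Write $b=\Delta-r$ and $\lambda=b/r=\Delta/r-1$. A player is \emph{active} if it is not a defector, and a set is active if all its members are. We use only three facts about the model. They follow from the initial distribution and Eq.~\eqref{eq:assume}.
\begin{itemize}
\item[(F1)] In round $0$, the players are active independently with probability $\epsilon$.
\item[(F2)] A player is active in round $t+1$ if and only if at least $r$ of its neighbors are active in round $t$.
\item[(F3)] Cooperators are active. If $r\le\Delta$, a player with $\Delta$ active neighbors in round $t$ cooperates in round $t+1$.
\end{itemize}
Rule (F2) makes sense on any graph. We compare it with its irreversible version. For a vertex set $P$, let $[P]_0=P$, and obtain $[P]_{t+1}$ by adding to $[P]_t$ every vertex with at least $r$ edges to $[P]_t$. In a multigraph, parallel edges count separately. We say that $P$ \emph{infects} the vertices of $[P]_t$ \emph{within $t$ steps}. Enlarging $P$ or the graph can only enlarge $[P]_t$. Induction on $t$ gives two comparisons.
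\begin{itemize}
\item[(C1)] If $P$ is the set of active players in round $s$, then every player active in round $s+t$ lies in $[P]_t$.
\item[(C2)] If $P$ is active in every round from $s$ on, then $[P]_t$ is active in every round from $s+t$ on.
\end{itemize}

The \emph{deficiency} of a vertex is $\Delta$ minus its degree. A \emph{socket} is a set of $r$ vertices, each of deficiency at least $r$. To \emph{plug} two sockets together is to add all $r^2$ edges between them. Each then infects the other in one step. We write $|H|$ for the number of vertices of a graph $H$, and $N(Y)$ for the set of neighbors of a set $Y$.

\subsection{Results from graph theory}

\begin{itemize}
\item[(G1)] For all integers $M\ge3$ and $g,R\ge1$, there are $\delta>0$ and arbitrarily large $M$-regular graphs $H$ of girth greater than $g$ in which every set $X$ of at most $\delta|H|$ vertices spans at most $(1+1/R)|X|$ edges. Indeed, a random regular graph has the last property with probability tending to one \cite[Section~4.6]{HLW}, and has girth greater than $g$ with probability bounded away from zero~\cite{Bol}.
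\item[(G2)] The edges of a regular bipartite graph split into perfect matchings (K\H{o}nig). The edges of a regular graph of even degree split into $2$-regular spanning subgraphs (Petersen). See~\cite{Die}.
\item[(G3)] In a graph of maximum degree at most $\Lambda\ge1$, given disjoint vertex sets of size at least $2\Lambda$, one can pick a vertex from each so that no two picked vertices are adjacent~\cite{Hax}.
\end{itemize}
We also use two elementary bounds for graphs of maximum degree at most $M\ge2$. A ball of radius $j$ has at most $M^{j+1}$ vertices, and a vertex belongs to at most $M^{2j}$ connected sets of size $j$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We prove the two lower bounds, treat the case $r=\Delta/2$, and then apply Theorem~\ref{thm:networks}, whose proof is independent of this section.

\begin{lemma}\label{lem:early}
On every $\Delta$-regular network, the expected fraction of active players in round $t\ge1$ is $O(\epsilon^r\lambda^t)$ if $r<\Delta/2$, is $O(\epsilon^rt)$ if $r=\Delta/2$, and is $O(\epsilon^r)$ if $r>\Delta/2$. The constants depend only on $\Delta$.
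\end{lemma}
\begin{proof}
Let $P$ be the active set in round $1$, so that $\mathbb E|P|\le\binom{\Delta}{r}\epsilon^rn$. By (C1), it suffices to bound $|[P]_t|$. Let $\partial_t$ count the edges leaving $[P]_t$, and let $z_t=|[P]_{t+1}\setminus[P]_t|$. Each new vertex absorbs at least $r$ boundary edges and creates at most $\Delta-r$. Thus
\[
\partial_0\le\Delta|P|,\qquad z_t\le\partial_t/r,\qquad \partial_{t+1}\le\partial_t+(\Delta-2r)z_t .
\]
If $r\le\Delta/2$, then $\partial_{t+1}\le\lambda\partial_t$, so $z_t\le\Delta|P|\lambda^t/r$, and we sum over $t$. If $r>\Delta/2$, then $0\le\partial_{t+1}\le\partial_t-z_t$, so $\sum_tz_t\le\Delta|P|$.
\end{proof}

\begin{lemma}\label{lem:late}
Let $r<\Delta/2$. On every $\Delta$-regular network, each player $u$ defects in round $t$ with probability at least $(1-\epsilon)^{3b^t}$.
\end{lemma}
\begin{proof}
Choose $b+1$ walks of length one from $u$. Repeatedly extend each chosen walk in $b$ different ways that do not reverse its last step. Let $Y_i$ consist of $u$ and the endpoints of the chosen walks of length at most $i$. Since $b\ge2$,
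\[
|Y_t|\le1+(b+1)(b^t-1)/(b-1)\le3b^t .
\]
Each vertex of $Y_i$ has at least $b+1$ neighbors in $Y_{i+1}$, and hence at most $r-1$ outside it. If all of $Y_t$ defects in round $0$, then by (F2) all of $Y_{t-i}$ defects in round $i$. In particular, $u$ defects in round $t$.
\end{proof}

\begin{lemma}\label{lem:ring}
Let $r=\Delta/2$ and let $q\ge5$ be odd. There is a connected $\Delta$-regular network with $rq$ players and diameter $(q-1)/2$ on which each player cooperates in round $t\ge1$ with probability at least $1-2(1-\epsilon^r)^{\min\{t,q\}}$. It reaches full cooperation within $q$ rounds with probability at least $1-(1-\epsilon^r)^q$.
\end{lemma}
\begin{proof}
Arrange $q$ groups of $r$ players in a cycle, and join consecutive groups completely. A group is active in round $t-1$ if a walk of length $t-1$ on the cycle leads from it to an initially active group. These walks have $\min\{t,q\}$ different endpoints. For the first claim, apply (F3) to the two groups adjacent to a player. For the second, a single initially active group makes all groups active from round $q-1$ on.
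\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Lemma~\ref{lem:early} gives all three lower bounds. For $r=\Delta/2$, use Lemma~\ref{lem:ring} with $q\ge t=\lceil2\epsilon^{-r}\rceil$. For $r<\Delta/2$, use Theorem~\ref{thm:networks} with $k=1$ and $n\ge1/(a\epsilon^r)$. Since $1-e^{-1}>1/2$, we get $T(\epsilon)\le r\log_\mu(1/\epsilon)+C+1$, and $\mu$ may be taken arbitrarily close to $\lambda$.

(b) Suppose that full cooperation is reached within $t$ rounds with probability at least $1-c^{-n}$. Lemma~\ref{lem:late} gives $(1-\epsilon)^{3b^t}\le c^{-n}$, so $t\ge\log_bn-O(1)$. Conversely, apply Theorem~\ref{thm:networks} with $k=a\epsilon^rn$ and take a union bound over the players. Full cooperation is reached within $\log_\kappa n+O_\epsilon(1)$ rounds, except with probability $ne^{-k}$, which is at most $e^{-a\epsilon^rn/2}$ for large $n$. Here $\kappa$ may be taken arbitrarily close to $b$.

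(c) Lemma~\ref{lem:early} excludes $r>\Delta/2$, and Lemma~\ref{lem:ring} covers $r=\Delta/2$. If $r<\Delta/2$, then $b\ge(\Delta+1)/2>\sqrt\Delta$, so we may take $\kappa=\sqrt\Delta$ in the proof of (b). As $n\le\Delta^{\diam(G)+1}$, the time is at most $2\diam(G)+O_\epsilon(1)$. This is below $3\diam(G)+1$ for large $n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:networks}}\label{sec:networks}

Throughout this section $\Delta\ge2r+1$. Constants, including those in $O(\cdot)$, may depend on $\Delta,r,\mu,\kappa$, but not on $n$, $\epsilon$ or $k$.

\subsection{Three components}

The first component passes a signal between any number of sockets. It also turns $r$ initially active players into a permanent source.

\begin{lemma}[Hubs]\label{lem:hub}
For every odd $q\ge3$, there is a graph of maximum degree $2r+1$ with $q$ disjoint sockets and the following property. In any graph containing it, if one of these sockets is active in round $0$, then the whole hub is active from round $2q(2r+3)$ on. In particular, each socket infects the hub within $2q(2r+3)$ steps.
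\end{lemma}
\begin{proof}
A \emph{wire} has layers $0,\dots,2r+1$ of $r$ vertices each, with consecutive layers joined completely. Arrange $q$ wires cyclically. For $1\le i\le r$, join the $i$th vertex in the last layer of each wire to all of layer $2i-1$ of the preceding wire. All degrees are at most $2r+1$, and the layers numbered $0$ are sockets.

Say that a wire is \emph{lit with phase} $\phi\in\mathbb Z_2$ in round $t$ if some layer $i$ with $t-i\equiv\phi$ is active in that round. An active layer makes its adjacent layers active in the next round. Hence layer $j$ is then active in every round $t'\ge t+2r+1$ with $t'-j\equiv\phi$. Choose $t'\in\{t+2r+1,t+2r+2\}$ with $t'\equiv\phi+1$. All odd layers are active in round $t'$, so the last layer of the next wire is active in round $t'+1$. The next wire is therefore lit with phase $\phi+1$ by round $t+2r+3$.

Since $q$ is odd, $2q-1$ such transitions light every wire with both phases. After $2r+1$ more rounds, every layer is active permanently. The last assertion follows by applying (C1) to the hub alone.
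\end{proof}

The second component grows at a rate close to $\lambda$ from one source. It follows a fixed pattern of levels and colors, which will leave room for sockets on the two extreme levels.

Given $K$, define a set $\Omega$ of colors. It has $r$ colors of \emph{type} $\{j,j+1\}$ for each $0\le j<K$, and $\Delta-2r$ colors of type $\{j,j\}$ for each $0\le j\le K$. A \emph{$K$-multigraph} is a loopless multigraph with vertices on levels $0,\dots,K$ and edges colored by $\Omega$, subject to two conditions. An edge whose color has type $\{i,j\}$ joins level $i$ to level $j$, and the edges of each color form a matching. A vertex \emph{misses} a color if it has no edge of that color.

\begin{lemma}[Amplifiers]\label{lem:amp}
Let $1<\xi<\lambda$. There are positive even integers $K,w$ such that the following holds for every integer $s\ge1$. There is a $K$-multigraph $F$ with the same number $N\ge\xi^s$ of vertices on every level, and a set $S$ of $w$ vertices on levels $0$ and $K$ that infects $F$ within $s+2K$ steps.
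\end{lemma}
\begin{proof}
\emph{The numbers of vertices and edges.} Fix $\nu$ with $\xi<\nu<\lambda$. For a large even $K$ and for $-1\le i,j\le K+1$, put
\[
x_j=\frac{\nu}{\nu-1}+\min\{j,K-j\},\qquad
y_{ij}=\frac{\nu x_i-x_j}{\nu^2-1}.
\]
Note that $y_{-1,0}=y_{K+1,K}=0$. For levels $0\le i,j\le K$ with $|i-j|\le1$, we have $\nu x_i-x_j\ge(\nu-1)x_i-1>0$, so $y_{ij}>0$. Also $y_{ij}+\nu y_{ji}=x_j$, and therefore
\begin{equation}\label{eq:cap}
y_{ij}+\xi y_{ji}<x_j .
\end{equation}
For $0\le j\le K$, we have
\begin{equation}\label{eq:dem}
r(y_{j-1,j}+y_{j+1,j})+(\Delta-2r)y_{jj}
=\frac{\Delta x_j}{\nu+1}+\frac{r\nu\,(x_{j-1}+x_{j+1}-2x_j)}{\nu^2-1}>rx_j .
\end{equation}
To check the inequality, observe that $\Delta/(\nu+1)>r$. The second difference of $x$ vanishes except at $j=K/2$, where it equals $-2$ and $x_j>K/2$. So the inequality holds once $K$ is large enough, and we fix such a $K$.

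For $t\ge1$, let $n_t(j)=\lceil Q\xi^tx_j\rceil$ and $e_t(i,j)=\lceil Q\xi^ty_{ij}\rceil$. The finitely many inequalities \eqref{eq:cap} and \eqref{eq:dem} are strict. We can thus fix $Q\ge1$ so large that, for all $t\ge1$ and the same ranges of $i,j$,
\begin{align}
e_t(i,j)+e_{t+1}(j,i)&\le n_t(j),\label{eq:cap2}\\
r\big(e_t(j-1,j)+e_t(j+1,j)\big)+(\Delta-2r)e_t(j,j)&\ge r\,n_t(j).\label{eq:dem2}
\end{align}

\emph{Generation $0$.} Let $h$ be the largest value of $e_1(i,j)$ over levels with $|i-j|\le1$. Build a tower with $(K+1-j)h$ vertices on level $j$. Use each color of type $\{j,j+1\}$ to match all its vertices on level $j+1$ into level $j$. This leaves $h$ vertices on level $j$ that miss the color. Build a second, disjoint tower with the order of the levels reversed. The two towers form generation $0$. For every color of type $\{i,j\}$, each of the levels $i$ and $j$ now has at least $h$ vertices that miss it.

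Let $S$ consist of level $0$ of the first tower and level $K$ of the second. It has $w=2(K+1)h$ vertices and infects generation $0$ within $K$ steps.

\emph{Generations $1,\dots,s$.} Generation $t$ has $n_t(j)$ new vertices on level $j$. For each color of type $\{i,j\}$, they receive $e_t(i,j)$ edges of that color. These edges come from distinct vertices of generation $t-1$ on level $i$ that miss the color. Enough such vertices exist, by the choice of $h$ if $t=1$, and by \eqref{eq:cap2} if $t>1$.

List the edges arriving at level $j$ color by color, and deal them to the new vertices in cyclic order. Since $e_t(i,j)\le n_t(j)$, no vertex receives a color twice. By \eqref{eq:dem2}, each receives at least $r$ edges. Thus $S$ infects generations $0,\dots,s$ within $K+s$ steps.

\emph{Equalizing the levels.} Let $N$ be the size of a largest level, so that $N\ge n_s(0)\ge\xi^s$. Work outwards from that level. Suppose that level $i$ has $N$ vertices and an adjacent level $j$ has $N'<N$. Each of the $r$ colors of type $\{i,j\}$ is missed by at least $N-N'$ vertices of level $i$. We can therefore add $N-N'$ vertices to level $j$, and give each of them one edge of each of these colors. They are infected at most one step after level $i$. Equalizing all levels adds at most $K$ steps.
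\end{proof}

The third component has many sources, each nearly as fast as $S$. Its core is the regular covering associated with a family of permutations, a standard object in the theory of graph coverings (see~\cite{GT}). The feature we exploit is that the different lifts of $S$ have bounded overlap.

\begin{lemma}[Junctions]\label{lem:junction}
There are integers $m,D$ with $m/2\ge\max\{2,\mu^{D+1}\}$, and a graph $J$ of maximum degree at most $\Delta$ with $2m+1$ disjoint vertex sets, called \emph{ports}, such that the following holds. All ports are disjoint unions of the same number of sockets, and each port infects $J$ within $D$ steps.
\end{lemma}
\begin{proof}
Fix $\xi$ with $\mu<\xi<\lambda$, and take $F,S$ from Lemma~\ref{lem:amp}, with $s$ to be chosen. For each color $\omega$, extend its matching to an involution $\sigma_\omega$. If $\omega$ has type $\{j,j+1\}$, let $\sigma_\omega$ exchange the two levels, which have equal size. If it has type $\{j,j\}$, let $\sigma_\omega$ act on level $j$ and fix the unmatched vertices.

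The \emph{core} has vertices $(g,z,i)$, where $g=(g_1,\dots,g_N)$ is an ordering of one level of $F$, $z\in\mathbb Z_2^{\Omega}$, and $1\le i\le r$. For each color $\omega$ whose type contains the level of $g$, join
\[
(g,z,i)\quad\text{to}\quad\big((\sigma_\omega g_1,\dots,\sigma_\omega g_N),\ z+\mathbf 1_\omega,\ i\big).
\]
The coordinate $z$ makes this a simple graph. Degrees equal $\Delta-r$ on levels $0$ and $K$, and $\Delta$ elsewhere. So for $g$ on level $0$ or $K$, the $r$ vertices with given $(g,z)$ form a socket.

For $1\le p\le N$, let $P_p=\{(g,z,i):g_p\in S\}$. Each edge of $F$ from $g_p$ to a vertex $v$ gives a neighbor of $(g,z,i)$ whose $p$th entry is $v$. Different edges at $g_p$ have different colors, and so give different neighbors. By induction, $P_p$ infects $(g,z,i)$ no later than $S$ infects $g_p$. Hence every $P_p$ infects the core within $s+2K$ steps.

Each $P_p$ is a union of the sockets above, and by symmetry their number does not depend on $p$. Since the entries of an ordering are distinct, \emph{each socket lies in at most $w$ of the sets $P_p$}.

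Plug each of these sockets into its own hub with $w+1$ sockets, and call the result $J$. For every $p$ such that the core socket lies in $P_p$, reserve a different free socket of its hub for $p$. Port $p$ is the union of the sockets reserved for $p$. It infects in turn the hubs that it meets, the set $P_p$, the core, and all hubs. By Lemma~\ref{lem:hub}, this takes at most
\[
D=s+2K+2+4(w+1)(2r+3)
\]
steps. Keep the first $2m+1$ ports, where $m=\lfloor(N-1)/2\rfloor$. We have $N\ge\xi^s$ with $\xi>\mu$, while $D-s$ does not depend on $s$. A large $s$ therefore gives $m/2\ge\max\{2,\mu^{D+1}\}$.
\end{proof}

\subsection{Assembling the network}

\paragraph{Constants.} Fix $J,m,D$ from Lemma~\ref{lem:junction}, and call the last port the \emph{spare port}. Let $f$ be the total deficiency that remains in $J$ once the sockets of the other $2m$ ports are plugged. Make the following choices in order.
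\begin{enumerate}
\item Since $\kappa<b$, choose $L\ge2$ such that, with $\ell=L+D+1$,
\begin{equation}\label{eq:L}
b^L\ge2\Delta^{D+2}\kappa^{\ell}.
\end{equation}
\item Choose a $2\Delta$-regular bipartite graph $\Gamma$ of girth greater than $2L$, for instance the bipartite double cover of a graph from (G1). By (G2), color its edges with $2\Delta$ colors, each forming a perfect matching. Put $M=2m+f|\Gamma|$, which is even.
\item Choose a hub with at least $|\Gamma|$ times as many sockets as a port. Its copies are called \emph{starters}. Let $W$ be $|J||\Gamma|$ plus the size of a starter.
\item Put $R=(M+5)\,W\,b^L\Delta^{\ell+1}$. Apply (G1) with $M$, $g=2L$ and $R$ to obtain $\delta$ and an arbitrarily large graph $H$.
\end{enumerate}
By (G2), $H$ has a $2m$-regular spanning subgraph $H'$. Let $X^{(d)}$ be the set of vertices within $H'$-distance $d$ of a set $X$. The set $X^{(1)}$ spans at least $m|X|$ edges. If $|X^{(1)}|\le\delta|H|$, it spans at most $2|X^{(1)}|$ edges. Iterating gives
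\begin{equation}\label{eq:expand}
|X^{(d)}|\ge\min\{\delta|H|,\ (m/2)^d|X|\}.
\end{equation}

\begin{claim}\label{claim:U}
There is a constant $R'$ such that, for large $H$, some set $U$ of vertices has the following two properties. Distinct members of $U$ are at $H$-distance greater than $2R$. Every vertex is within $H'$-distance $R'$ of $U$.
\end{claim}
\begin{proof}
The graph joining distinct vertices at $H$-distance at most $2R$ has maximum degree at most $\Lambda=M^{2R+1}$. Choose $R_0$ with $2^{R_0}\ge2\Lambda$. For large $H$, Eq.~\eqref{eq:expand} shows that every $H'$-ball of radius $R_0$ has at least $2\Lambda$ vertices. Apply (G3) to a maximal family of disjoint such balls, and let $U$ be the set of picked vertices. By maximality, $R'=3R_0$ works.
\end{proof}

\paragraph{Construction.} We build the network in five steps, keeping all degrees at most $\Delta$.
\begin{enumerate}
\item Put a copy of $J$ at each vertex of $H$. For each edge of $H'$, plug a port at one end into a port at the other, socket by socket, using each non-spare port once. Call this graph $G_0$, and greedily give it a proper edge coloring with the $2\Delta$ colors of $\Gamma$.

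\item Let $G_1$ have vertex set $V(G_0)\times V(\Gamma)$. Join $(v,\zeta)$ to $(v',\zeta')$ when $vv'$ and $\zeta\zeta'$ are edges of the same color. The neighbors of $(v,\zeta)$ correspond bijectively to those of $v$, so infections in $G_0$ lift to $G_1$. A cycle of $G_1$ projects to a closed non-backtracking walk in $\Gamma$, so $G_1$ has girth greater than $2L$. The vertices above the copy of $J$ at $x$ form the \emph{block} $x$. Those above its spare port form the \emph{entrance} of the block, which is again a disjoint union of sockets.

\item Each block has total deficiency $f|\Gamma|=M-2m$. For each edge $xy$ of $H$ outside $H'$, add one \emph{thin edge} between blocks $x$ and $y$, so that all deficiencies are used up. The resulting graph $G_2$ is $\Delta$-regular, and each entrance vertex has at least $r$ thin edges. A thin edge is the only edge between its two blocks. A cycle through it thus projects to a closed walk in $H$ that uses some edge exactly once, and this walk contains a cycle. Hence $G_2$ also has girth greater than $2L$.

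\item For each $x\in U$, delete the thin edges at block $x$, and plug the sockets of its entrance into distinct sockets of a new starter. Call the result $G_3$. The \emph{cell} $x$ is block $x$ together with its starter, if it has one. Cells have at most $W$ vertices.

\item If the graph is not $\Delta$-regular, take two copies of it and join the two copies of each vertex of positive deficiency. After at most $\Delta$ repetitions the graph is $\Delta$-regular. Let $G$ be one of its connected components. Then $n=|G|\le2^\Delta W|H|$.
\end{enumerate}
Lemmas~\ref{lem:hub} and~\ref{lem:junction} give three properties of $G_3$.
\begin{itemize}
\item[(I1)] The entrance of a block infects that block within $D$ steps.
\item[(I2)] A block infects each $H'$-adjacent block within $D+1$ steps.
\item[(I3)] A starter and its block infect each other within $O(1)$ steps.
\end{itemize}

\subsection{The cost of protecting a defector}

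A \emph{shield of depth $t$} is a sequence $Y_0\subseteq\dots\subseteq Y_t$ of nonempty connected vertex sets of $G_3$ such that, for $i<t$, each vertex of $Y_i$ has at most $r-1$ neighbors outside $Y_{i+1}$. The next lemma shows that shields in $G_3$ grow almost as fast as they would on a tree.

\begin{lemma}\label{lem:shield}
There is an integer constant $C_1$ such that, for large $H$, every shield of depth $t$ satisfies
$|Y_t|\ge\min\{\delta|H|,\kappa^{t-C_1}\}$.
\end{lemma}
\begin{proof}
We begin with an observation.
\begin{quote}
$(*)$ If a set $P$ infects $v\in Y_i$ within $j\le t-i$ steps, then $Y_{i+j}$ contains a path of length at most $j$ from $v$ to $P$.
\end{quote}
Indeed, if $v\notin P$, then $v$ has $r$ neighbors that are infected earlier. One of them lies in $Y_{i+1}$, and we continue from there.

Fix a vertex of $Y_0$. By \eqref{eq:expand}, at least $R$ blocks lie within $H'$-distance $R$ of its cell. By (I2) and (I3), each of them infects that vertex within a constant number $i_0$ of steps. Hence $(*)$ gives $|Y_i|\ge R$ for $i_0\le i\le t$. It now suffices to prove that
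\begin{equation}\label{eq:grow}
|Y_{i+\ell}|\ge\kappa^\ell|Y_i|
\qquad\text{whenever } i_0\le i\le t-\ell \text{ and } |Y_{i+\ell}|\le\delta|H|,
\end{equation}
since the lemma then holds with $C_1=i_0+\ell$. Fix such an $i$ and put $Z=Y_{i+\ell}$, so that $R\le|Z|\le\delta|H|$.

\emph{Few cells are bad.} Let $H_Z$ be the graph on the cells that meet $Z$, in which two cells are adjacent if an edge of $G_3$ with both ends in $Z$ joins them. This is a connected subgraph of $H$ with at most $|Z|$ vertices. Fix a rooted spanning tree $\mathcal T$ of it. Call a cell of $H_Z$ \emph{bad} if it is incident with an edge of $H_Z$ outside $\mathcal T$, or if it is within $H$-distance $1$ of $U$. A cell that is not bad is a block whose edges are the same in $G_2$ and $G_3$.

By (G1), at most $|Z|/R+1\le2|Z|/R$ edges of $H_Z$ lie outside $\mathcal T$. Next consider the members of $U$ within $H$-distance $1$ of $H_Z$. Their $H$-balls of radius $R$ are disjoint. If there are at least two such members, then $H_Z$, being connected, has a vertex at each distance $1,\dots,R$ from each of them. Their number is therefore at most $\max\{1,|Z|/R\}=|Z|/R$. In total, there are at most $(M+5)|Z|/R$ bad cells.

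Call $v\in Y_i$ \emph{clean} if its distance in $G_3$ from every bad cell exceeds $\ell$. By the choice of $R$, at most
\[
\Delta^{\ell+1}\,W\,(M+5)|Z|/R=|Z|/b^L
\]
vertices of $Y_i$ are not clean.

\emph{Clean vertices lead to thin edges.} Let $v$ be clean. By (I1) and $(*)$, a path of length at most $D$ in $Y_{i+D}$ leads from $v$ to the entrance of its block. The last vertex of this path has at least $r$ thin edges, so one of them lies inside $Y_{i+D+1}$. Assign that edge to $v$. Both its ends are within distance $D+1$ of $v$, so an edge is assigned to at most $\Delta^{D+2}$ vertices. The set $\mathcal E$ of assigned edges thus satisfies
\begin{equation}\label{eq:edges}
|\mathcal E|\ge\big(|Y_i|-|Z|/b^L\big)\big/\Delta^{D+2}.
\end{equation}
Each $e\in\mathcal E$ joins two cells that are not bad, and so corresponds to an edge of $\mathcal T$. Let $\mathcal T_e$ be the subtree below that edge, and let $e^+$ be the end of $e$ in the root cell of $\mathcal T_e$.

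\emph{Each thin edge leads to $b^L$ vertices of its own.} Consider the non-backtracking walks of length $L$ from $e^+$ that do not begin with $e$, and whose $j$th step ends in $Y_{i+D+1+j}$. They stay in $Z$ and within distance $\ell$ of a clean vertex, so they avoid bad cells. Every vertex on the way thus has degree $\Delta$, and has at least $b+1$ neighbors in the next set of the shield. There are therefore at least $b^L$ such walks.

These walks lie in $G_2$, whose girth exceeds $2L$. So they are paths with distinct endpoints, and they never use $e$. They move between cells only along $\mathcal T$, and $e$ is the only edge between its two cells. Hence they stay in the cells of $\mathcal T_e$.

Suppose that paths belonging to distinct edges $e_1,e_2\in\mathcal E$ end at the same vertex $z$. The two subtrees then intersect, so we may assume that $\mathcal T_{e_2}\subsetneq\mathcal T_{e_1}$. The path from $e_1^+$ starts outside $\mathcal T_{e_2}$ and ends inside it, so it crosses $e_2$. Its remainder is a path of length less than $L$ from $e_2^+$ to $z$. Together with the path of length $L$ from $e_2^+$ to $z$, this gives a cycle of length less than $2L$ in $G_2$, a contradiction.

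Hence $|Z|\ge b^L|\mathcal E|$. By \eqref{eq:edges}, we get $(\Delta^{D+2}+1)|Z|\ge b^L|Y_i|$, and \eqref{eq:L} gives \eqref{eq:grow}.
\end{proof}

\subsection{The random initial configuration}

\begin{proof}[Proof of Theorem~\ref{thm:networks}]
A connected component of $G_3$, repeated, is a shield of any depth. By Lemma~\ref{lem:shield}, it has at least $\delta|H|$ vertices. So $n\ge\delta|H|$, and the networks $G$ are arbitrarily large.

We work in one copy of $G_3$ inside the regular graph built in the last step of the construction. Passing to the component $G$ does not change the dynamics on it. Mark one socket in each starter, and say that the starter \emph{fires} if this socket is active in round $0$. By (F1), the starters fire independently with probability $\epsilon^r$. Let $P$ be the union of the starters that fire. By Lemma~\ref{lem:hub}, $P$ is active from round $O(1)$ on. All infections below are computed in $G_3$.

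Put $B=(2m)^{R'+1}$. Let $d$ be the least integer for which
\[
A:=(m/2)^d\ \ge\ B\,(2\ln M+1)\,\epsilon^{-r}.
\]
Then $A=O(\epsilon^{-r})$. Since $m/2\ge\mu^{D+1}$, we have $d(D+1)\le\log_\mu A\le r\log_\mu(1/\epsilon)+O(1)$.

Call a cell \emph{remote} if no cell within $H'$-distance $d+R'$ of it has a starter that fires. By (I2) and (I3), every cell that is not remote is contained in $[P]_{t_0}$, for a deterministic integer
\[
t_0\le r\log_\mu(1/\epsilon)+O(1).
\]

Let $j=\lceil k+\ln\Delta\rceil=O(k)$. Since $n\le2^\Delta W|H|$, we can choose the constant $a$ so small that $k\le a\epsilon^rn$ implies $jAW\le\delta|H|$. Put
\[
t_1=\lceil\log_\kappa(jW)\rceil+C_1\le\log_\kappa k+O(1).
\]
We claim that every vertex $v$ satisfies
\begin{equation}\label{eq:miss}
\Pr\big(v\notin[P]_{t_0+t_1}\big)\le e^{-j}.
\end{equation}

Suppose that $v\notin[P]_{t_0+t_1}$. Define $Y_0=\{v\}$ and, for $0\le i<t_1$,
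\[
Y_{i+1}=Y_i\cup\big(N(Y_i)\setminus[P]_{t_0+t_1-i-1}\big).
\]
Each $Y_i$ is connected and disjoint from $[P]_{t_0+t_1-i}$. For $i<t_1$, its vertices therefore have at most $r-1$ neighbors in $[P]_{t_0+t_1-i-1}$, and all their other neighbors lie in $Y_{i+1}$. So the sequence is a shield, and Lemma~\ref{lem:shield} gives $|Y_{t_1}|\ge jW$. This set is disjoint from $[P]_{t_0}$, so it meets only remote cells. Consequently, the cell of $v$ belongs to a set $X$ of $j$ remote cells that is connected in $H$.

There are at most $M^{2j}$ candidates for $X$. Fix one. By \eqref{eq:expand}, we have $|X^{(d)}|\ge Aj$. By Claim~\ref{claim:U}, every vertex of $X^{(d)}$ is within $H'$-distance $R'$ of a member of $U$, and each member serves at most $B$ vertices. Thus the cells of $X^{(d+R')}$ contain at least $Aj/B$ starters. If all of $X$ is remote, none of them fires. This has probability at most
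\[
\exp(-\epsilon^rAj/B)\le M^{-2j}e^{-j}.
\]
A union bound over $X$ proves \eqref{eq:miss}.

Finally, let $u$ be a player of $G$. Apply \eqref{eq:miss} to each of its $\Delta$ neighbors, in the copy of $G_3$ containing that neighbor. Additional edges only speed up infection. By (C2), with probability at least $1-\Delta e^{-j}\ge1-e^{-k}$, all neighbors of $u$ are active from round $t_0+t_1+O(1)$ on. By (F3), $u$ then cooperates in every later round.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}

\begin{proof}
Call a player active if it punishes. Two of the three behaviors other than defection involve punishing, so (F1) holds with $2\epsilon/3$ in place of $\epsilon$. The cost is a sum of two terms, one for each decision, and they are minimized separately. A player with $x$ active neighbors punishes exactly when $\beta_2x>\alpha_2$, that is, when $x\ge r$. This is (F2). Since $\alpha_1<\Delta\beta_1$, a player with $\Delta$ active neighbors contributes, and it also punishes if $r\le\Delta$. This gives (F3).

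Sections~\ref{sec:main} and~\ref{sec:networks} use no other property of the model. Replacing $\epsilon$ by $2\epsilon/3$ changes only the unspecified constants and the lower order terms in the two theorems.
\end{proof}

\end{document}
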